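# Sharp Generalization Bounds for Gradient Penalties on Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing the input gradient at augmented training points is a common regularizer. For general model classes with more parameters than samples, however, the known gradient-based guarantees require a worst-case Lipschitz or curvature constant. Bubeck and Sellke (2021) observed that their law of robustness fails when the Lipschitz constant is replaced by a population average. We prove that for mixtures of strongly log-concave distributions it can be replaced by the *mean* gradient norm along diffusions started at the training points. The proof rests on a new concentration inequality. For Gaussian data and every fixed linear perturbation scheme, we then determine the least mean or squared penalty that permits a given generalization gap, including the leading constant. Only variance-preserving perturbations that visit every noise level give protection. Additive noise and Mixup do not, and the cosine schedule is the unique optimum for the mean penalty.

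## 1 Introduction

Given independent observations $z_1,\dots,z_n$ from a distribution $\mathbb P$, a learner seeks a loss $h$ in a class $\mathcal H$ with small risk $R(\mathbb P,h):=\int h\,d\mathbb P$. What it can evaluate is $R(\mathbb P_n,h)$, where $\mathbb P_n$ is the empirical distribution. When $\log|\mathcal H|$ is much larger than $n$, the class can memorize the sample, and the gap $R(\mathbb P,h)-R(\mathbb P_n,h)$ can be large.

One remedy is to penalize the gradient with respect to the input,
$$\|\nabla h\|_{\mathbb P_n',r}:=\Big(\int\|\nabla h\|^r\,d\mathbb P_n'\Big)^{1/r},\tag{1}$$
where $\mathbb P_n'$ is a perturbed version of $\mathbb P_n$. Gradients have been penalized at training points (Drucker and LeCun, 1992) and at interpolated points (Gulrajani et al., 2017). The form (1) is that of Kwon et al. (2020), whose perturbations include Mixup (Zhang et al., 2018).

Bubeck and Sellke (2021) showed why small gradients matter in high dimension. For isoperimetric inputs in $\mathbb R^d$, a model with $p$ parameters can fit noise only if its Lipschitz constant is $\tilde\Omega(\sqrt{nd/p})$. They noted that the statement is false for the population mean of the squared gradient, and they asked which notions of smoothness trade off with size. Indeed, narrow bumps around the observations have a negligible population gradient. If the bumps have flat tops, their gradient also vanishes at the training points.

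This leaves the question open for the averages that are used as training objectives. *Is there a perturbation for which (1) controls overfitting as the Lipschitz constant does? If so, which perturbations work?*

We answer both questions. In Section 3, the training points are perturbed by a diffusion that preserves their law. We prove a concentration inequality in which a local mean of the gradient norm takes the place of its supremum (Theorem 1). It yields generalization bounds for the mean penalty (Theorems 2 and 3) and a law of robustness for that penalty (Corollary 1). For inputs from $N(0,I_d/d)$ and $\log|\mathcal H|\gg n$, the leading term of the bound on the gap is
$$\Big(\frac{\pi^2}{2}\cdot\frac{\log|\mathcal H|}{nd}\cdot\|\nabla h\|_{\mathbb P_n',1}^2\Big)^{1/3}.\tag{2}$$
For the squared penalty, a log-Sobolev inequality suffices (Theorem 4).

In Section 4, we consider all perturbations $ax+b\xi$ of Gaussian data, where $\xi$ is Gaussian noise and $(a,b)$ has an arbitrary fixed law. For each law we find the exact asymptotic value of the least penalty that allows overfitting (Theorem 5). In particular, both the exponent and the constant in (2) are optimal. The usual augmentations allow complete memorization at a bounded penalty (Theorem 6).

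Table 1 compares these results with earlier bounds. All proofs are in the Appendix.

**Table 1.** Gradient-based bounds for general classes. For infinite classes, our bound uses a Lipschitz constant only to set a covering radius.

| | Gradient quantity | No worst-case constant | Size may exceed $n$ | Perturbations characterized |
|---|---|---|---|---|
| Bubeck and Sellke (2021) | supremum | ✗ | ✓ | ✗ |
| Gat et al. (2022) | population average | ✓ | ✗ | ✗ |
| Gao (2023) | sample average, with a Hessian bound | ✗ | ✓ | ✗ |
| This paper | average over the perturbed sample | ✓ | ✓ | ✓ |

### 1.1 Related works

The law of robustness was conjectured for two-layer networks by Bubeck et al. (2021). Recent extensions treat log-concave covariates (Peter, 2026) and arbitrary weights (Shmalo, 2026), and their conclusions concern the Lipschitz constant. A version based on classification margins is due to von Berg et al. (2026). Bombari et al. (2023) study gradients at test points for random feature and neural tangent models.

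A second line of work seeks data-dependent generalization bounds. Bartlett et al. (2017, Section 4) asked for averaged replacements of the Lipschitz constants in norm-based bounds. Wei and Ma (2019) use Jacobians on the training set together with weight norms and the smoothness of the activations. Our bounds make no reference to an architecture.

Our proofs use several classical ideas. Ledoux (1994) derived $L^1$ inequalities from reverse gradient bounds for a semigroup, and Otto and Villani (2000) controlled transport by entropy dissipation. Proposition 1 uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986). The extremal classes use random binning (Wyner and Ziv, 1976).

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $[n]:=\{1,\dots,n\}$ and $\mu(f):=\int f\,d\mu$. For a Lipschitz function $f$, we set $\|\nabla f\|(x):=\limsup_{x'\to x}|f(x')-f(x)|/\|x'-x\|$. This is the norm of the gradient wherever $f$ is differentiable. The covering number of $\mathcal H$ at radius $\zeta$ in the uniform norm is $\mathcal N(\zeta,\mathcal H)$. The letter $C$ denotes absolute constants, and $\tilde\Omega$ hides logarithmic factors.

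## 2 Preliminaries

An observation is a pair $z=(x,c)$, where $c\in[M]$ is a mixture component or a class label and $x\mid c\sim\mu_c$. Each $\mu_c$ has a density $e^{-V_c}$ on $\mathbb R^d$, where $V_c$ is smooth with Hessian bounded below. A *loss* is a function $h(x,c)\in[0,1]$ that is Lipschitz in $x$ with some unspecified constant. Put
$$\bar h(c):=\int h(x,c)\,d\mu_c(x),\qquad \Delta_n(h):=\frac1n\sum_{i=1}^n|h(z_i)-\bar h(c_i)|.$$
Let $\mathrm{TV}_n$ be the total variation distance between the empirical and true laws of $c$. It has mean at most $\sqrt{M/n}$ and vanishes when $M=1$. For every loss,
$$|R(\mathbb P,h)-R(\mathbb P_n,h)|\le\Delta_n(h)+\mathrm{TV}_n.\tag{3}$$

For $\kappa>0$, the measure $\mu=e^{-V}dx$ is *$\kappa$-strongly log-concave* if $\nabla^2V\succeq\kappa I$. For example, $N(0,I_d/d)$ has $\kappa=d$. A weaker condition is the log-Sobolev inequality $\mathrm{LSI}(\kappa)$, which requires $\mu(u\log u)\le\frac1{2\kappa}\mu(\|\nabla u\|^2/u)$ for smooth densities $u$ with respect to $\mu$.

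The closest earlier bounds use assumptions of this kind. Under a transport inequality, Gao (2023, Corollary 3) bounds the gap by a multiple of $\|\nabla h\|_{\mathbb P_n,2}$ plus a remainder that involves a uniform Hessian bound. For Gaussian classes, Gat et al. (2022) give a PAC-Bayesian bound in terms of population gradient norms. Its complexity term is at least $\mathrm{KL}/n$, so it is uninformative once the complexity exceeds $n$.

Let $P_t$ be the semigroup of the Langevin diffusion $dX_t=-\nabla V(X_t)dt+\sqrt2\,dB_t$. On functions of $(x,c)$, it acts in $x$ with $V=V_c$. We use the following facts from Bakry et al. (2014, Chapter 3 and Theorems 4.7.2 and 5.5.2). Here $u$ is bounded and measurable, and $u_t:=P_tu$.

**(F1)** $P_t$ is a symmetric Markov semigroup on $L^2(\mu)$. The path $u_t$ is continuous in $L^2(\mu)$ and tends to $\mu(u)$. For $t>0$, it is continuously differentiable, it lies in the Sobolev space $H^1(\mu)$, and $\mu(v\,\partial_tu_t)=-\mu(\langle\nabla v,\nabla u_t\rangle)$ for all $v\in H^1(\mu)$.

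**(F2)** If $\mu$ is $\kappa$-strongly log-concave, then $\|\nabla u_t\|\le\|u\|_\infty/\sqrt{2t}$. If $u$ is also Lipschitz, then $\|\nabla u_t\|\le e^{-\kappa t}P_t\|\nabla u\|$.

**(F3)** If $\mu$ is $\kappa$-strongly log-concave and $0\le u\le1$, then
$$\|\nabla u_t\|^2\le\frac{2\kappa}{e^{2\kappa t}-1}\,u_t^2\log\frac1{u_t}.$$

Fact (F3) is the reverse local log-Sobolev inequality with the nonpositive term $P_t(u\log u)$ dropped.

## 3 Gradient penalties on diffused data

In this section we perturb each observation by its Langevin diffusion. We index time by the signal level $a\in(0,1)$, through $t(a):=\kappa^{-1}\log(1/a)$. For $N(0,I_d/d)$, the perturbed point is $ax+\sqrt{1-a^2}\,\xi$, where $\xi\sim N(0,I_d/d)$ is independent of $x$.

**Definition 1 (Schedule and efficiency).** A schedule is a measurable function $\varrho\ge0$ on $(0,1)$ with $\int\varrho\le1$. The diffused data measure $\mathbb P_n^\varrho$ is defined by
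$$\int g\,d\mathbb P_n^\varrho:=\frac1n\sum_{i=1}^n\int_0^1P_{t(a)}g(z_i)\,\varrho(a)\,da.$$
The efficiencies of $\varrho$ are
$$e_1:=\operatorname*{ess\,inf}_{0<a<1}\varrho(a)\sqrt{1-a^2},\qquad e_2:=\inf_{0<a_0<1}\bigg(\frac{1-a_0^2}{\int_{a_0}^1da/\varrho(a)}\bigg)^{1/2}.$$

Since $1\ge\int\varrho\ge\pi e_1/2$, we have $e_1\le2/\pi$. Equality holds exactly when $a=\cos\theta$ with $\theta$ uniform on $(0,\pi/2)$, which is the *cosine schedule* of diffusion models (Nichol and Dhariwal, 2021). By the Cauchy–Schwarz inequality, $e_2^2\le(\int1/\varrho)^{-1}\le\int\varrho\le1$. Moreover, $e_2=1$ exactly when $\varrho\equiv1$.

### 3.1 Concentration from the mean gradient

For $s\ge0$, define
$$\mathcal A_sg:=\int_s^\infty P_tg\;\omega(t)\,dt,\qquad\omega(t):=\frac{\kappa}{\sqrt{e^{2\kappa t}-1}}.$$
The substitution $t=t(a)$ turns $\omega(t)dt$ into $da/\sqrt{1-a^2}$. Hence $\frac2\pi\mathcal A_0g(x)$ is the mean of $g$ over the perturbations of $x$ under the cosine schedule.

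**Theorem 1 (Concentration from the mean gradient).** *Let $\mu$ be $\kappa$-strongly log-concave, and let $f\ge0$ be bounded and Lipschitz. For $K>0$ and $\eta\in(0,1)$, with probability at least $1-e^{-K}/\eta$ over $x\sim\mu$,*
$$(1-\eta)\,\mu(f)\le f(x)+\sqrt{\frac{2K}{\kappa}}\;\mathcal A_0\|\nabla f\|(x).$$

**Remark 1.** Neither $\sup f$ nor the Lipschitz constant appears in the bound. For $N(0,I_d/d)$, the paths $x\cos\theta+\xi\sin\theta$ have speed about one, so integrating the gradient along them would give a coefficient of order one. Theorem 1 gives $\sqrt{2K/d}$, the same order that Gaussian concentration gives for the Lipschitz constant.

### 3.2 Generalization bounds

For $N\ge1$ and $\eta,\delta\in(0,1)$, put
$$K(N):=\Big(1+\sqrt{\tfrac1n\log(N/\delta)}\Big)^2+\log\frac2\eta.$$

**Theorem 2 (Mean penalty).** *Let every $\mu_c$ be $\kappa$-strongly log-concave, let $e_1>0$, and let $\mathcal H$ be a finite class of losses. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*
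$$\Delta_n(h)\le\eta+\bigg(\frac{2K(|\mathcal H|)}{\kappa e_1^2}\,\|\nabla h\|_{\mathbb P_n^\varrho,1}^2\bigg)^{1/3}.$$

Closeness in the uniform norm does not imply closeness of gradients. Even so, uniform covers are enough for infinite classes.

**Theorem 3 (Mean penalty for infinite classes).** *In the setting of Theorem 2, let $\mathcal H$ be any class of $\Lambda$-Lipschitz losses, where $\Lambda\ge1$. Put $\zeta:=\eta^2\delta/(\Lambda\sqrt d)$. With probability at least $1-2\delta$, all $h\in\mathcal H$ satisfy*
$$\Delta_n(h)\le4\eta+\bigg(\frac{4K(\mathcal N(\zeta,\mathcal H))}{\kappa e_1^2}\big(\|\nabla h\|_{\mathbb P_n^\varrho,1}+\eta\big)^2\bigg)^{1/3}.$$

For the squared penalty, the term $\eta$ disappears and the functions may be unbounded.

**Theorem 4 (Squared penalty).** *Assume one of the following.*

*(a) Every $\mu_c$ is $\kappa$-strongly log-concave, and $e_2>0$.*

*(b) Every $\mu_c$ satisfies $\mathrm{LSI}(\kappa)$, and $\varrho\equiv1$.*

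*Then for each component $\mu$, each Lipschitz $f$ and each $\lambda>0$,*
$$\int\exp\Big\{\lambda(\mu(f)-f)-\frac{\lambda^2}{2\kappa e_2^2}\int_0^1P_{t(a)}\big(\|\nabla f\|^2\big)\,\varrho(a)\,da\Big\}\,d\mu\le1.\tag{4}$$
*Consequently, for a fixed $\lambda$ and a prior $\Pi$ on Lipschitz functions, with probability at least $1-\delta$,*
$$\int\Big[\frac1n\sum_{i=1}^n\bar h(c_i)-R(\mathbb P_n,h)-\frac{\lambda}{2\kappa e_2^2}\|\nabla h\|_{\mathbb P_n^\varrho,2}^2\Big]dQ(h)\le\frac{\mathrm{KL}(Q\|\Pi)+\log(1/\delta)}{\lambda n}\tag{5}$$
*for all posteriors $Q$ for which the integral exists.*

**Remark 2.** When $M=1$, the first term in (5) is $R(\mathbb P,h)$. For isotropic Gaussian $\mu$ and $\varrho\equiv1$, linear functions give equality in (4). In that Gaussian case, (4) can also be obtained from the Clark–Ocone formula and Jensen's inequality.

### 3.3 Example bounds

We now attach to each observation a response $y_i$ with an arbitrary conditional law. Let $\mathcal F=\{f_w:w\in[-1,1]^p\}$ consist of $\Lambda$-Lipschitz predictors $\mathbb R^d\to[0,1]$ with $\|f_w-f_{w'}\|_\infty\le\Lambda\|w-w'\|_\infty$, where $\Lambda\ge1$. Let $\ell(v,y)\in[0,1]$ be $2$-Lipschitz in $v$. Write $G(f):=\|\nabla f\|_{\mathbb P_n^\varrho,1}$ for the cosine schedule. This quantity does not involve the responses.

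**Corollary 1 (Law of robustness for the mean gradient).** *Let every $\mu_c$ be $\kappa$-strongly log-concave, and let $n\ge2$ and $\delta<1/2$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$\Big|\mathbb E\,\ell(f(x),y)-\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)\Big|\le C\bigg(\frac{(n+p)\log(nd\Lambda/\delta)}{n\kappa}\Big(G(f)+\frac1n\Big)^2\bigg)^{1/3}+C\sqrt{\frac{M+\log(1/\delta)}n}.$$
*In particular, let $y\in[0,1]$, $\kappa=\Omega(d)$ and $p\ge n\ge C(M+\log(1/\delta))/\epsilon^2$. With the same probability, every $f\in\mathcal F$ whose mean squared training error is at most $\mathbb E\operatorname{Var}(y\mid x)-\epsilon$ satisfies*
$$G(f)+\frac1n=\tilde\Omega\Big(\epsilon^{3/2}\sqrt{nd/p}\Big).$$

For constant $\epsilon$, this is the rate of Bubeck and Sellke, with a mean in place of the supremum.

The corollary covers ReLU networks of depth $D$ with weights bounded by $W\ge2$. Clip the output to $[0,1]$ and multiply it by a cutoff that falls linearly from $1$ to $0$ on $B\le\|x\|\le2B$, where $B\ge2$. Then $\log\Lambda=O(D\log(pW)+\log B)$. The cutoff adds at most $1/B$ to $G$ and leaves the predictions on $\|x\|\le B$ unchanged.

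## 4 Gradient penalties with general perturbations

We next ask whether other perturbations can replace the diffusion. In Sections 4.1 and 4.2, $M=1$ and $x_i\sim N(0,I_d/d)$.

### 4.1 Mixing laws

**Definition 2 (Mixing law).** A mixing law is a probability measure $\mathsf m$ on $[0,\infty)^2$. Given the sample, $\mathbb P_n^{\mathsf m}$ is the law of $ax_i+b\xi$. Here $i$ is uniform on $[n]$, $(a,b)\sim\mathsf m$ and $\xi\sim N(0,I_d/d)$, all independent.

Let $\mathsf m_{\rm arc}$ be the restriction of $\mathsf m$ to the *arc* $\{(a,\sqrt{1-a^2}):0<a<1\}$, viewed as a measure in $a$. The density $\varrho$ of its absolutely continuous part is a schedule. We define the efficiencies of $\mathsf m$ to be those of $\varrho$.

**Example 1 (Sample and population penalties).** The point masses at $(1,0)$ and $(0,1)$ give $\|\nabla h\|_{\mathbb P_n,r}$ and $\|\nabla h\|_{\mathbb P,r}$.

**Example 2 (Additive noise).** Here $a=1$, and the noise level $b$ has any distribution.

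**Example 3 (Linear interpolation).** Here $a+b=1$. This is Mixup with a fresh partner.

**Example 4 (Short diffusions).** Here $a^2+b^2=1$ and $a\ge a_{\min}>0$.

In all four examples, the support of $\mathsf m$ misses part of the arc, so $e_1=e_2=0$.

### 4.2 The least penalty that permits overfitting

Let $k$ be the number of nats of model size per observation. We take $n,d,k\to\infty$ with
$$\log(nd)=o(k),\qquad k=o(d).\tag{6}$$

**Theorem 5 (Exact threshold).** *Assume (6). Fix a mixing law $\mathsf m$, an exponent $r\in\{1,2\}$, a gap $q\in(0,1)$ and $\epsilon>0$. Put $\Gamma_1:=e_1q^{3/2}$ and $\Gamma_2:=e_2q$.*

*(i) For any classes of losses with $\log|\mathcal H|\le nk$, with probability tending to one, every $h\in\mathcal H$ with $R(\mathbb P,h)-R(\mathbb P_n,h)\ge q$ satisfies*
$$\|\nabla h\|_{\mathbb P_n^{\mathsf m},r}\ge(\Gamma_r-\epsilon)\sqrt{\frac d{2k}}.$$

*(ii) There are classes of losses with $\log|\mathcal H|\le nk$ that, with probability tending to one, contain an $h$ with $R(\mathbb P,h)-R(\mathbb P_n,h)\ge q$ and*
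$$\|\nabla h\|_{\mathbb P_n^{\mathsf m},r}\le(\Gamma_r+\epsilon)\sqrt{\frac d{2k}}.$$

**Remark 3.** Overfitting therefore forces a penalty of order $\sqrt{nd/\log|\mathcal H|}$ if and only if $e_r>0$. Mass off the arc makes no contribution at this order, and neither does singular mass on the arc. The unique best mixing law is the cosine schedule when $r=1$, and the schedule $\varrho\equiv1$ when $r=2$.

In Examples 1–4, the least penalty does not even grow with the dimension.

**Theorem 6 (Memorization at a bounded penalty).** *Assume (6), and suppose that the support of $\mathsf m$ misses a point of the arc. There are a constant $C_{\mathsf m}$ and classes of losses with $\log|\mathcal H|\le nk$ that have the following property. For any $y\in\{0,1\}^n$ chosen independently of the inputs and any fixed $r\in[1,\infty)$, with probability tending to one, some $h\in\mathcal H$ satisfies*
$$h(x_i)=y_i\ \text{ for all }i,\qquad R(\mathbb P,h)=1-o(1),\qquad\|\nabla h\|_{\mathbb P_n^{\mathsf m},r}\le C_{\mathsf m}.$$
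*The same holds, with an absolute constant, for the penalty at the Mixup points $ax_i+(1-a)x_j$, $i\ne j$, under any law of $a\in[0,1]$.*

Taking $y=0$ gives a gap that tends to one. Taking random $y$ gives an interpolant of pure noise.

### 4.3 Mixing the training points

Simulating the diffusion requires the law of the inputs. For centered Gaussian inputs with unknown covariance, a variance-preserving form of Mixup uses only the sample and still obstructs the fitting of noise. Let $\mathbb P_n^{\rm rot}$ be the law of $x_i\cos\theta+x_j\sin\theta$, where the pair $i\ne j$ and the angle $\theta\in(0,\pi/2)$ are uniform.

**Proposition 1.** *Let $n\ge2$ and $x_i\sim N(0,\Sigma)$ with $0\prec\Sigma\preceq I/\kappa$. Let $\mathcal F$ be a finite class of Lipschitz functions. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*
$$\frac1{n(n-1)}\sum_{i\ne j}|f(x_i)-f(x_j)|\le\pi\sqrt{\frac{3(n+\log(|\mathcal F|/\delta))}{n\kappa}}\;\|\nabla f\|_{\mathbb P_n^{\rm rot},2}.$$

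An interpolant of balanced binary labels makes the left side at least $1/2$. For $\kappa=d$, its penalty is thus $\Omega(\sqrt{d/k})$ in the regime (6), whereas its linear Mixup penalty can stay bounded.

## 5 Conclusion

The mean input gradient along a diffusion that preserves the input law controls overfitting at the same scale as the Lipschitz constant. For Gaussian data, two explicit efficiencies give the exact strength of every fixed linear perturbation scheme. Our assumptions on the inputs are stronger than isoperimetry, and the characterization does not cover perturbations that depend on the model, such as adversarial ones. Both extensions remain open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

We prove a more general statement. For $s\ge0$, let
$$E:=\Big\{P_sf+\sqrt{2K/\kappa}\;\mathcal A_s\|\nabla f\|<(1-\eta)\mu(f)\Big\}.$$
We show that $\mu(E)\le e^{-K}/\eta$. Theorem 1 is the case $s=0$. We may assume $\mu(E)>0$, and then $\mu(f)>0$.

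[Step 1] We diffuse the set $E$ and discard the region where the result is small. Put $u_t:=P_t\mathbf 1_E$ and fix $\lambda>e^{-K}$. Choose a convex $C^2$ function $\Phi$ on $[0,\infty)$ that vanishes on $[0,e^{-K}]$ and has $\Phi'=1$ on $[\lambda,\infty)$. Then $0\le\Phi'\le1$ and $v-\lambda\le\Phi(v)\le v$.

Let $F(t):=\mu(f\,\Phi(u_t))$. Since $f\,\Phi'(u_t)\in H^1(\mu)$, fact (F1) gives, for $t>0$,
$$F'(t)=-\mu\big(\Phi'(u_t)\langle\nabla f,\nabla u_t\rangle\big)-\mu\big(f\,\Phi''(u_t)\|\nabla u_t\|^2\big).$$
The second term is nonpositive because $f\ge0$. Wherever $\Phi'(u_t)\ne0$, we have $\log(1/u_t)\le K$. At such points, (F3) gives $\|\nabla u_t\|\le\sqrt{2K/\kappa}\,\omega(t)\,u_t$. By the symmetry of $P_t$,
$$F'(t)\le\sqrt{2K/\kappa}\;\omega(t)\int_EP_t\|\nabla f\|\,d\mu.\tag{7}$$

[Step 2] At the two ends of the time interval,
$$F(s)\le\mu(fu_s)=\int_EP_sf\,d\mu,\qquad\lim_{t\to\infty}F(t)=\Phi(\mu(E))\,\mu(f)\ge(\mu(E)-\lambda)\,\mu(f).$$
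Integrating (7) over $(s,\infty)$ and using the definition of $E$, we obtain
$$(\mu(E)-\lambda)\,\mu(f)\le\int_E\Big(P_sf+\sqrt{2K/\kappa}\;\mathcal A_s\|\nabla f\|\Big)d\mu\le(1-\eta)\,\mu(E)\,\mu(f).$$
Thus $\eta\,\mu(E)\le\lambda$. Letting $\lambda\downarrow e^{-K}$ proves the claim. ∎

When $0\le f\le1$, applying the claim to $f$ and to $1-f$ yields
$$\mu\Big\{|P_sf-\mu(f)|>\eta+\sqrt{2K/\kappa}\;\mathcal A_s\|\nabla f\|\Big\}\le\frac2\eta\,e^{-K}.\tag{8}$$

### A.2 Proofs of Theorems 2 and 3

[Step 1] Fix $s\ge0$ and a family of at most $N$ losses. We show that, with probability at least $1-\delta$, every member $f$ satisfies
$$\frac1n\sum_i|P_sf(z_i)-\bar f(c_i)|\le\eta+\Big(\frac{2K(N)}\kappa\Big)^{1/3}\Big(\frac1n\sum_ig_i\Big)^{2/3},\qquad g_i:=\mathcal A_s\|\nabla f\|(z_i).\tag{9}$$

Condition on $c_1,\dots,c_n$. Set
$$D_i:=\big(|P_sf(z_i)-\bar f(c_i)|-\eta\big)_+,\qquad K_i:=\frac{\kappa D_i^2}{2g_i^2},$$
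with $0/0=0$. By (8), the independent variables $(K_i-\log(2/\eta))_+$ are stochastically dominated by standard exponential variables. In particular, they are almost surely finite.

A sum of $n$ independent standard exponentials exceeds $n+\sqrt{2nv}+v$ with probability at most $e^{-v}$ (Laurent and Massart, 2000, Lemma 1). Take $v=\log(N/\delta)$ and apply a union bound. With probability at least $1-\delta$, every member of the family has $\frac1n\sum_iK_i\le K(N)$.

Since $D_i\le1$, we have
$$D_i\le D_i^{2/3}=(2K_i/\kappa)^{1/3}g_i^{2/3}.$$
Hölder's inequality now gives (9).

[Step 2] By the definition of $e_1$,
$$\frac1n\sum_i\mathcal A_0\|\nabla h\|(z_i)\le\frac{\|\nabla h\|_{\mathbb P_n^\varrho,1}}{e_1}.\tag{10}$$
Theorem 2 follows from (9) with $s=0$.

[Step 3] For Theorem 3, choose $s$ with $\sqrt s=\eta\delta/(2\Lambda\sqrt d)$, so that $\zeta=2\eta\sqrt s\le\eta$. Take a minimal $\zeta$-cover of $\mathcal H$ by measurable $[0,1]$-valued functions $h_0$. By (F2), the functions $P_sh_0$ are losses. We apply (9) to this family.

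Suppose that $\|h-h_0\|_\infty\le\zeta$. The two parts of (F2) give
$$\|\nabla P_sh_0\|\le e^{-\kappa s}P_s\|\nabla h\|+\frac{\zeta}{\sqrt{2s}}=e^{-\kappa s}P_s\|\nabla h\|+\sqrt2\,\eta.$$
For $t\ge s$ we have $e^{-\kappa s}\omega(t)\le\sqrt2\,\omega(t+s)$, because this is equivalent to $e^{2\kappa t}+e^{-2\kappa s}\ge2$. Also, $\int_0^\infty\omega=\pi/2\le1/e_1$. Therefore
$$\mathcal A_s\|\nabla P_sh_0\|\le\sqrt2\,\big(\mathcal A_0\|\nabla h\|+\eta/e_1\big).\tag{11}$$

[Step 4] It remains to compare $P_{2s}h_0$ with $h$. Let $b_i:=\mathbb E[\|X_{2s}-X_0\|\mid X_0=x_i]$, where $X$ is the diffusion of component $c_i$. Since $P_s$ preserves means,
$$|h(z_i)-\bar h(c_i)|\le|P_{2s}h_0(z_i)-\bar h_0(c_i)|+2\zeta+\Lambda b_i.$$
The spectral theorem gives $\mu(v(v-P_tv))\le t\,\mu(\|\nabla v\|^2)$. Applying this to each coordinate function shows that the stationary diffusion satisfies $\mathbb E\|X_t-X_0\|^2\le2td$. Hence $\mathbb Eb_i\le2\sqrt{sd}$.

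By Markov's inequality, $\frac\Lambda n\sum_ib_i\le\eta$ with probability at least $1-\delta$. This event does not depend on $h$. Combining it with (9), (10) and (11) proves Theorem 3. ∎

### A.3 Proof of Theorem 4

By scaling $f$, we may take $\lambda=1$. We may also assume that $f$ is bounded. Indeed, clipping does not increase $\|\nabla f\|$, and Lipschitz functions are integrable under $\mathrm{LSI}(\kappa)$, so Fatou's lemma gives the general case.

[Step 1] Let $\Psi$ be the exponent in (4). Put $Z:=\mu(e^\Psi)$ and $u:=e^\Psi/Z$. The density $u$ is bounded above and bounded away from zero. Define
$$H(t):=\mu(u_t\log u_t),\qquad I(t):=\mu\big(\|\nabla u_t\|^2/u_t\big),\qquad j(a):=\frac{I(t(a))}{\kappa a^2}.$$
By (F1), $H'=-I$. We claim that
$$e_2^2\int_0^1\frac{j(a)}{\varrho(a)}\,da\le2H(0).\tag{12}$$

In case (a), fact (F2) and the Cauchy–Schwarz inequality give, for $t,s>0$,
$$\frac{\|\nabla u_{t+s}\|^2}{u_{t+s}}\le e^{-2\kappa s}P_s\Big(\frac{\|\nabla u_t\|^2}{u_t}\Big).$$
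Thus $e^{2\kappa t}I(t)$ is nonincreasing, and $j$ is nondecreasing. Every nonempty superlevel set of $j$ is therefore an interval with endpoints $a_0$ and $1$. On such an interval, $e_2^2\int_{a_0}^1da/\varrho\le\int_{a_0}^12a\,da$. Integrating over the levels bounds the left side of (12) by
$$\int_0^12a\,j(a)\,da=2\int_0^\infty I(t)\,dt\le2H(0).$$

In case (b), $e_2=1$ and $\kappa H\le I/2$. Hence $(e^{\kappa t}H)'\le-e^{\kappa t}I/2$, and so
$$\int_0^1j(a)\,da=\int_0^\infty e^{\kappa t}I(t)\,dt\le2H(0).$$

[Step 2] Put $g(a)^2:=\mu(u_{t(a)}\|\nabla f\|^2)=\mu\big(u\,P_{t(a)}(\|\nabla f\|^2)\big)$. By (F1), the Cauchy–Schwarz inequality and the arithmetic–geometric mean inequality,
$$\mu(f)-\mu(uf)=-\int_0^\infty\mu(\langle\nabla f,\nabla u_t\rangle)\,dt\le\int_0^1g\sqrt{j/\kappa}\,da\le\frac1{2\kappa e_2^2}\int_0^1g^2\varrho\,da+\frac{e_2^2}2\int_0^1\frac j\varrho\,da.$$
Together with (12), this says that $\mu(u\Psi)\le H(0)$. But $H(0)=\mu(u\Psi)-\log Z$, so $Z\le1$. This proves (4).

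[Step 3] Let $Y(h)$ be the bracket in (5). Given $c_1,\dots,c_n$, independence and (4) imply $\mathbb Ee^{\lambda nY(h)}\le1$. By Markov's inequality, $\int e^{\lambda nY}d\Pi\le1/\delta$ with probability at least $1-\delta$. On this event, the Donsker–Varadhan inequality gives (5). ∎

### A.4 Proof of Corollary 1

For $f\in\mathcal F$, let $\tilde f(x,c):=|f(x)-\bar f(c)|$. Then $\|\nabla\tilde f\|\le\|\nabla f\|$. The class of all $f$ and $\tilde f$ has covering number at most $2(1+2\Lambda/\zeta)^p$.

Apply Theorem 3 to this class with $\eta=1/n$ and with $\delta/4$ in place of $\delta$. With probability at least $1-\delta/2$, both $\Delta_n(f)$ and $\Delta_n(\tilde f)$ are at most
$$D:=\frac4n+C\bigg(\frac{(n+p)\log(nd\Lambda/\delta)}{n\kappa}\Big(G(f)+\frac1n\Big)^2\bigg)^{1/3}.$$
Now $R(\mathbb P_n,\tilde f)=\Delta_n(f)\le D$, and (3) gives $R(\mathbb P,\tilde f)\le2D+\mathrm{TV}_n$. Replacing $f(x)$ by $\bar f(c)$ in both risks bounds their difference by
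$$6D+2\,\mathrm{TV}_n+\sup_{v\in[0,1]^M}\Big|\mathbb E\,\ell(v_c,y)-\frac1n\sum_i\ell(v_{c_i},y_i)\Big|.$$
The class of maps $c\mapsto v_c$ has Rademacher complexity at most $\sqrt{M/n}$. By symmetrization, contraction and McDiarmid's inequality, the last two terms are at most $C\sqrt{(M+\log(1/\delta))/n}$ with probability at least $1-\delta/2$. This proves the first claim.

Every predictor has squared risk at least $\mathbb E\operatorname{Var}(y\mid x)$. The assumption on the training error therefore forces a gap of at least $\epsilon$, and the second claim follows. ∎

### A.5 Proofs of Theorems 5 and 6

[Step 1] We first prove Theorem 5(i). We may assume $e_r>0$. As measures, $\mathbb P_n^{\mathsf m}\ge\mathbb P_n^\varrho$, so it suffices to bound the penalty under $\mathbb P_n^\varrho$.

For $r=1$, apply Theorem 2 with $\eta=\delta=1/k$. Then $K(|\mathcal H|)\le(1+o(1))k$, and rearranging gives the claim.

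For $r=2$, apply (5) with the uniform prior and $\delta=1/k$. Take $\lambda=2k'/q$, where $k':=k+n^{-1}\log k$. A gap of at least $q$ then implies $\|\nabla h\|_{\mathbb P_n^\varrho,2}^2\ge e_2^2q^2d/(2k')$.

[Step 2] We construct the classes for the remaining claims. The following are held fixed as $n,d,k\to\infty$:

- numbers $\alpha,\beta\in(0,1]$ and $a_0\in(0,1)$;
- a continuous probability density $\varphi$ with compact support in $(a_0,1)$, whose distribution function we denote by $\psi$;
- a number $\tau>0$ so small that $\varphi$ is supported in $(a_0+3\tau,1-\tau)$.

Define
$$U^2:=\frac{2k}{\alpha(1-a_0^2)},\qquad N_1:=\lfloor e^{k/\alpha}\rfloor-1,\qquad N_2:=\lceil e^{a_0^2U^2/2}\rceil,\qquad N:=N_1N_2.$$
Then $\log N=U^2/2+O(1)$. Draw $N$ independent codewords $w\sim N(0,I_d)$, arranged in $N_1$ bins of size $N_2$. The *score* of $w$ at $x$ is $\langle w,x\rangle/U$. For a set $J$ of bins, let $S_J(x)$ be the largest score in those bins, with $S_\emptyset=-\infty$.

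Let $\chi:\mathbb R\to[0,1]$ be $(2/\tau)$-Lipschitz, equal to $1$ on $[1-\tau/2,1+\tau/2]$, and equal to $0$ outside $(1-\tau,1+\tau)$. Put
$$h_J(x):=1-\beta\,\chi(\|x\|)\,\psi(S_J(x)),\qquad\mathcal H:=\{h_J:|J|\le\alpha n\}.$$
Then $|\mathcal H|\le(N_1+1)^{\alpha n}\le e^{nk}$. We compute probabilities over both the codebook and the sample. By Fubini's theorem, some deterministic codebook does at least as well.

Fix $T\subseteq[n]$ with $|T|\le\alpha n$. For $l\in T$, let $w_l^*$ be the codeword with the largest score at $x_l$. Let $J$ consist of the bins that contain these codewords, and put $h:=h_J$.

[Step 3] We determine the scores at a perturbed point. Fix $i\in[n]$ and $(a,b)$, and write $x':=ax_i+b\xi$ and $\rho:=\sqrt{a^2+b^2}$. We claim that the following statements hold outside an event of probability $e^{-\Omega(k)}$, uniformly in $i$, $a$, $b$ and $T$.

- (A) Every codeword has norm at most $(1+\tau)\sqrt d$. Also, $|\|x_l\|-1|\le\tau/4$ for all $l$, and $|\|x'\|-\rho|\le\tau\rho/4$.
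- (B) For $l\in T$, the score of $w_l^*$ at $x_l$ is within $\tau$ of $1$.
- (C) For $l\in T$, the scores of $w_l^*$ at $\xi$ and at every $x_j$ with $j\ne l$ are at most $\tau/4$ in absolute value.
- (D) For $l\in T$, every other codeword in the bin of $w_l^*$ has score at most $(a_0+\tau/2)\|x'\|$ at $x'$.

By (6), union bounds over polynomially many indices do not affect the rate $e^{-\Omega(k)}$.

Statement (A) follows from the concentration of Gaussian norms, since $\log N=O(k)=o(d)$.

For (B), condition on $x_l$. The variables $\langle w,x_l\rangle/\|x_l\|$ are $N$ independent standard Gaussians. Their maximum lies in $(1\pm\tau/2)U$ except with probability $e^{-\Omega(k)}$. We combine this with (A).

For (C), the point at which the score is taken is independent of $w_l^*$. Given $w_l^*$, the inner product is a centered Gaussian variable with variance $\|w_l^*\|^2/d$, which is at most $4$ under (A).

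For (D), condition on the sample and on $\xi$. Consider an ordered pair $(w,w')$ of distinct codewords in the same bin. If $w=w_l^*$, then $w$ has the largest score at $x_l$ among the codewords other than $w'$. The latter event has probability $1/(N-1)$ and is independent of $w'$. Summing over at most $NN_2$ pairs bounds the probability of failure for this $l$ by
$$\frac{NN_2}{N-1}\,e^{-(a_0+\tau/2)^2U^2/2}\le4e^{-a_0\tau U^2/2}.$$

[Step 4] We bound the values and the gradient of $h$ under (A)–(D). If $|\|x'\|-1|>\tau$, then $h=1$ near $x'$. Otherwise $|\rho-1|\le2\tau$, and in particular $a,b\le2$. In that case, (B)–(D) give two facts:

- If $i\in T$, the score of $w_i^*$ at $x'$ is within $3\tau$ of $a$.
- Every other codeword in the bins of $J$ has score at most $a_0+2\tau$ at $x'$.

Take $(a,b)=(1,0)$ and use (B). This gives $h(x_i)=1-\beta$ for $i\in T$ and $h(x_i)=1$ for $i\notin T$. Taking $(a,b)=(0,1)$ gives $h(\xi)=1$. By a union bound and Markov's inequality, with probability tending to one,
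$$h(x_i)=1-\beta\,\mathbf 1\{i\in T\}\ \text{ for all }i,\qquad R(\mathbb P,h)=1-o(1).\tag{13}$$

Let $\varphi_\tau(a):=\max_{|v-a|\le3\tau}\varphi(v)$. For general $(a,b)$, the two facts imply
$$\|\nabla h\|(x')\le\frac2\tau+\beta\,\frac{(1+\tau)\sqrt d}{U}\,\varphi_\tau(a)\,\mathbf 1\{i\in T,\ |\rho-1|\le2\tau\}.\tag{14}$$
By Fubini's theorem and Markov's inequality, the following holds with probability tending to one: given the sample and the codebook, (14) fails with conditional probability $e^{-\Omega(k)}$ over $(i,a,b,\xi)$.

When the codewords satisfy (A), the function $h$ is $O(\sqrt d)$-Lipschitz. These failures therefore contribute $o(1)$ to every fixed $L^r$ norm. Put
$$Z_\tau:=\int_{|\rho-1|\le2\tau}\varphi_\tau(a)^r\,d\mathsf m(a,b).$$
Minkowski's inequality gives
$$\|\nabla h\|_{\mathbb P_n^{\mathsf m},r}\le\frac2\tau+o(1)+(1+\tau)\,\beta\,\alpha^{1/2+1/r}\sqrt{1-a_0^2}\;Z_\tau^{1/r}\sqrt{\frac d{2k}}.\tag{15}$$

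[Step 5] We choose the parameters for Theorem 5(ii). By dominated convergence, $Z_\tau\to\int\varphi^r\,d\mathsf m_{\rm arc}$ as $\tau\downarrow0$. We claim that
$$\inf_{a_0,\varphi}\sqrt{1-a_0^2}\,\Big(\int\varphi^r\,d\mathsf m_{\rm arc}\Big)^{1/r}\le e_r.\tag{16}$$

Continuous functions with compact support in $(a_0,1)$ are dense in $L^r(da+\mathsf m_{\rm arc})$ on that interval. We may therefore test (16) with any bounded Borel probability density. We choose one that vanishes on a Lebesgue null set carrying the singular part of $\mathsf m_{\rm arc}$. The integral then equals $\int\varphi^r\varrho\,da$. Let $\gamma>0$.

For $r=2$, take $\varphi\propto1/(\varrho+\gamma)$ on $(a_0,1)$. Then
$$\int\varphi^2\varrho\,da\le\Big(\int_{a_0}^1\frac{da}{\varrho+\gamma}\Big)^{-1}.$$
Letting $\gamma\downarrow0$ and optimizing over $a_0$ gives (16).

For $r=1$, the set $\{a:\varrho(a)\sqrt{1-a^2}<e_1+\gamma\}$ has positive measure. It has an intersection of positive measure with some interval $(a_0,a_1)$ on which $\sqrt{1-a_0^2}\le(1+\gamma)\sqrt{1-a^2}$. The uniform density on this intersection makes the expression in (16) at most $(1+\gamma)(e_1+\gamma)$. Letting $\gamma\downarrow0$ gives (16).

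Now take $q'\in(q,1)$. Set $(\alpha,\beta)=(q',1)$ if $r=1$, and $(\alpha,\beta)=(1,q')$ if $r=2$. Let $|T|=\lfloor\alpha n\rfloor$. By (13), the gap is $q'-o(1)\ge q$. Choose $q'$ close to $q$, then $(a_0,\varphi)$ according to (16), and then $\tau$ small. Since $d/k\to\infty$, the term $2/\tau$ in (15) is negligible. This proves Theorem 5(ii).

[Step 6] For Theorem 6, take $\alpha=\beta=1$ and $T=\{i:y_i=0\}$. Statements (A)–(D) for $T=[n]$ imply them for every $T$, so one codebook serves all $y$.

Let $(a_*,\sqrt{1-a_*^2})$ be a point of the arc outside the support of $\mathsf m$. Choose $a_0<a_*$, a density $\varphi$ supported close enough to $a_*$, and $\tau$ small enough that $Z_\tau=0$. Then (13) and (15) give the claim with $C_{\mathsf m}=2/\tau+1$.

For Mixup, replace $\xi$ by $x_j$ in the definition of $x'$, where $j\ne i$. The proofs of (A)–(D) are unchanged. In Step 4, if $j\in T$, the codeword $w_j^*$ now has a score within $3\tau$ of $b$. Hence (14) holds with $\varphi_\tau(a)+\varphi_\tau(b)$ in place of $\varphi_\tau(a)$, and without the condition $i\in T$.

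If $a+b=1$ and $|\rho-1|\le2\tau$, then $ab\le2\tau$. Each of $a$ and $b$ is then within $4\tau$ of $\{0,1\}$. For any fixed $\varphi$ and small enough $\tau$, it follows that $\varphi_\tau(a)=\varphi_\tau(b)=0$. The penalty is thus at most $2/\tau+o(1)$. ∎

### A.6 Proof of Proposition 1

For $i\ne j$, put $X_\theta:=x_i\cos\theta+x_j\sin\theta$ and $V_\theta:=\partial_\theta X_\theta$. For each $\theta$, these are independent $N(0,\Sigma)$ vectors. Let $\nu(x):=\nabla f(x)/\|\nabla f(x)\|$, with $\nu=0$ where this is undefined. Almost surely, $f$ is differentiable at $X_\theta$ for almost every $\theta$. Therefore
$$|f(x_i)-f(x_j)|\le\int_0^{\pi/2}\|\nabla f\|(X_\theta)\,|\langle\nu(X_\theta),V_\theta\rangle|\,d\theta.$$
Let $W$ be the average of $\langle\nu(X_\theta),V_\theta\rangle^2$ over all pairs and angles. By the Cauchy–Schwarz inequality, the left side of the proposition is at most $\frac\pi2\sqrt W\,\|\nabla f\|_{\mathbb P_n^{\rm rot},2}$.

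Conditioning on $X_\theta$ gives $\mathbb E\exp(\kappa\langle\nu(X_\theta),V_\theta\rangle^2/4)\le\sqrt2$. Let $n_0:=\lfloor n/2\rfloor\ge n/3$. The variable $W$ is an average, over angles and permutations of the sample, of means over $n_0$ disjoint pairs. Jensen's inequality then gives $\mathbb E\exp(\kappa n_0W/4)\le2^{n_0/2}$.

By Markov's inequality and a union bound, with probability at least $1-\delta$, every $f\in\mathcal F$ has
$$W\le\frac{12}\kappa\Big(1+\frac{\log(|\mathcal F|/\delta)}n\Big).$$
Substituting this bound proves the proposition. ∎
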